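# A short convergence proof for variational problems subject to convexity constraint

Claude

*Autonomous unpublished manuscript*

**Summary.** Carlier, Lachand-Robert and Maury approximate the minimizer of an elliptic quadratic functional, over the convex functions in a closed convex set $K$, by minimizing over affine interpolates of convex functions. We give a short proof of their convergence theorem, for shape-regular meshes. One elementary slope inequality yields the compactness of the discrete solutions and, with Hardy's inequality, the approximation of the minimizer in $H^1_0$. Convergence is proved when $K$ is $H^1_0$, the whole space, the nonnegative cone, or the subset of $L^2$ lying below an almost everywhere continuous obstacle. For arbitrary $K$ the theorem is false as printed; we prove it under two conditions which are also necessary.

*Mathematics Subject Classification:* 65K10, 65N30

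## 1 Introduction

Given a bounded open convex set $\Omega\subset\mathbb R^2$, write $\mathcal C$ for the cone of real-valued convex functions on $\Omega$. Carlier, Lachand-Robert and Maury [4] study the problem

$$\min_{u\in\mathcal C\cap K}J(u),\qquad J(u)=\int_\Omega j(x,u,\nabla u)\,dx. \tag{1}$$

Here $j$ is quadratic in $(u,\nabla u)$, the space $X$ is $H^1(\Omega)$ or $L^2(\Omega)$, and $K\subset X$ is a closed convex set which meets $\mathcal C$.

They single out two examples. The first is a projection problem:

$$J_f(u)=\frac12\int_\Omega|\nabla u|^2+\langle f,u\rangle,\qquad K=H^1_0(\Omega),\quad f\in H^{-1}(\Omega). \tag{2}$$

The second has the convex envelope of $u_0\in L^2(\Omega)$ as its solution:

$$J_{u_0}(u)=\|u-u_0\|_{L^2}^2,\qquad K_{u_0}=\{u\in L^2(\Omega): u\le u_0\text{ a.e.}\}. \tag{3}$$

The constraint $u\ge0$ occurs in the economic model of [10].

The main result, Theorem 1 of [4], is the convergence of a finite element scheme for (1). It is stated for general $J$ and $K$, and its proof is written for (2). Our purpose is to give a simpler proof which also covers the other cases. Some restriction on $K$ is unavoidable: Sect. 3 shows that the scheme can fail even for (3).

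### 1.1 Notations

The triangulations $T_n$ have mesh size $h_n\to0$ and are shape-regular: the diameter of each triangle is at most $\sigma$ times its inradius, with $\sigma$ fixed. This is weaker than the quasiuniformity assumed in [4]. The triangles fill $\overline\Omega$, so that $\Omega$ is a polygon; curved boundaries are treated in Sect. 4.

For $v:\overline\Omega\to\mathbb R$, the function $I_nv$ is affine on each triangle and equals $v$ at the nodes. Thus $I_nv(x)$ is a convex combination of values of $v$ at points within distance $h_n$ of $x$. If $v$ is convex, then $v\le I_nv$. For a set $A$ of functions, $I_n(A)$ means $I_n(A\cap C^0(\overline\Omega))$. We put

$$\mathcal C_n:=I_n(\mathcal C),\qquad K_n:=I_n(K).$$

The distance to the boundary of a set $\omega$ is $d_\omega$, and $d:=d_\Omega$.

As in [4], $J$ is elliptic, and it is coercive and strictly convex on $K$. Strict convexity serves only to make the solution $\overline u$ of (1) unique. We give ellipticity its usual meaning: $J$ is the sum of a continuous affine functional and a continuous quadratic form $Q$ on $X$, and

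$$Q(u)\ge\alpha\|u\|_X^2-\beta\|u\|_{L^2}^2, \tag{4}$$

with $\alpha>0$, and with $\beta=0$ if $X=L^2$. When $K$ is $X$ or $H^1_0$, we use (4) only on $K$, where it already follows from coercivity: add $J(u)$ and $J(-u)$.

### 1.2 Approach

Convex piecewise affine functions on prescribed meshes are in general not dense in $\mathcal C$ [5]. For this reason the scheme of [4] uses the larger cone $\mathcal C_n$, and defines $u_n$ as a solution of

$$\min_{u\in\mathcal C_n\cap K_n}J(u). \tag{5}$$

As in Mosco's theory [9], there are two things to prove: $\overline u$ can be approached from $\mathcal C_n\cap K_n$, and limits of the $u_n$ are admissible.

For the first point, [4] takes for granted that $\overline u$ can be approximated by Lipschitz convex functions vanishing on $\partial\Omega$. For the second, it writes $u_n=I_nv_n$ with $v_n$ convex and bounds $\nabla v_n$ by contradiction. That argument follows a direction of blow-up along successive subsequences, builds a sector on which $\nabla v_n$ is large, and transfers the blow-up to $\nabla u_n$ through the regularity of the mesh.

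We know of no other proof of this theorem. Related convergence results concern other discrete cones. They rely on a discrete Hessian [1], on an a priori Lipschitz bound [8], or on a uniform bound and a Cartesian grid [2].

We derive both points from the fact that a nonpositive convex function $v$ has slope at most $|v|/d$. Applied to $\overline u\in H^1_0$, this bound is square integrable by Hardy's inequality. We can therefore interpolate $\overline u$ itself, and (2) needs no density argument. Applied to $v_n$, it shows that the *relative* error between $u_n$ and $v_n$ is $O(h_n)$. Compactness follows at once, without the gradient of $u_n$ or the shape of the triangles.

From [4] we keep the use of $v_n$, of Ascoli's theorem, and of dominated convergence for the gradients of interpolates. The other tools are classical: slope and mean value bounds for convex functions ([11, §10], [6, §6.3]), the Pasch–Hausdorff envelope [12, Chap. 9], and Hardy's inequality [7], whose proof by superharmonicity of $d$ (see [3]) we recall. What we contribute is the way they are combined.

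## 2 Convergence

**Theorem 1** *Under the assumptions of Sect. 1.1, $u_n\to\overline u$ strongly in $X$ and uniformly on compact subsets of $\Omega$ in each of the following cases:*

- *(a) $X=H^1(\Omega)$ and $K=H^1_0(\Omega)$;*
- *(b) $K=X$, or $K=\{u\in X:u\ge0\}$;*
- *(c) $X=L^2(\Omega)$ and $K=K_{u_0}$, with $u_0$ continuous at almost every point.*

*For an arbitrary closed convex set $K$, the same conclusion holds if and only if:*

- *(H1) $\operatorname{dist}_X(\overline u,\mathcal C_n\cap K_n)\to0$;*
- *(H2) $(u_n)$ is bounded in $X$ and its weak cluster points lie in $K$.*

We begin with the slope inequality.

**Lemma 1** *If $v$ is convex and nonpositive in a bounded open convex set $\omega$, then*

$$|v(y)-v(x)|\le\frac{|v(x)|}{d_\omega(x)}\,|y-x|\qquad\text{for all }x,y\in\omega. \tag{6}$$

*Proof.* Let $e$ be a unit vector. The quotient $q(t)=(v(x+te)-v(x))/t$ is defined and nondecreasing for $t\ne0$ in an interval $(-a,b)$, where $a,b\ge d_\omega(x)$. Its numerator is at most $|v(x)|$. Letting $t\to-a$ and $t\to b$, we get $-|v(x)|/a\le q\le|v(x)|/b$. □

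**Lemma 2** *Let $u_n=I_nv_n$, with $v_n$ convex, be any sequence bounded in $L^1(\Omega)$. Along a subsequence, $u_n$ and $v_n$ converge to the same convex function, uniformly on compact subsets of $\Omega$.*

*Proof.* Fix a compact set $S\subset\Omega$ of positive area and an open convex set $\omega$ with $S\subset\omega\subset\subset\Omega$. Put $r=\frac12\operatorname{dist}(\omega,\partial\Omega)$ and $\delta=\operatorname{dist}(S,\partial\omega)$. For $x\in\omega$, Jensen's inequality and $v_n\le u_n$ give

$$v_n(x)\le\frac1{\pi r^2}\int_{B(x,r)}u_n\le M,$$

with $M$ independent of $x$ and $n$. Subtracting $M$ from $u_n$ and $v_n$, we may assume that $v_n\le0$ in $\omega$.

As soon as $h_n\le\delta/2$, the triangles meeting $S$ lie in $\omega$. Applying (6) with $y$ at their vertices yields

$$|u_n-v_n|\le\frac{h_n}{\delta}|v_n|\le\frac12|v_n|\qquad\text{on }S. \tag{7}$$

Hence $|v_n|\le2|u_n|$ on $S$, and the $L^1$ bound provides points $x_n\in S$ with $v_n(x_n)$ bounded. By (6) with $x=x_n$, the $v_n$ are uniformly bounded in $\omega$. Then (6) says that they are equi-Lipschitz on $S$, and (7) says that $u_n-v_n\to0$ uniformly on $S$. Since $S$ is arbitrary, Ascoli's theorem and a diagonal extraction conclude the proof. □

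**Lemma 3** *Let $w:\overline\Omega\to\mathbb R$ be convex in $\Omega$. Assume that, for some finite-valued $g\in L^2(\Omega)$,*

$$|w(y)-w(x)|\le g(x)\,|y-x|\qquad\text{for all }x\in\Omega,\ y\in\overline\Omega. \tag{8}$$

*Then $I_nw\to w$ in $H^1(\Omega)$.*

*Proof.* Clearly $|I_nw-w|\le h_ng$, and $|\nabla w|\le g$ a.e. Almost every $x$ is a point of differentiability of $w$ and lies on no edge of any $T_n$. For such $x$, let $\ell$ be the affine function tangent to $w$ at $x$, and let $\tau_n$ be the triangle of $T_n$ containing $x$. The slope of an affine function is at most its maximal modulus on $\tau_n$ divided by the inradius. Therefore

$$|\nabla I_nw(x)-\nabla w(x)|=|\nabla I_n(w-\ell)(x)|\le\sigma\sup_{y\in\tau_n\setminus\{x\}}\frac{|w(y)-\ell(y)|}{|y-x|}.$$

The right member tends to $0$ and is at most $2\sigma g(x)$, so dominated convergence applies. □

*Proof of Theorem 1.*

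*Step 1: general $K$.* Conditions (H1) and (H2) are clearly necessary, since $u_n\in\mathcal C_n\cap K_n$. Conversely, (H1) and the continuity of $J$ give

$$\limsup_{n\to\infty}J(u_n)\le J(\overline u). \tag{9}$$

By (H2) and Lemma 2, every subsequence has a further subsequence which converges, weakly in $X$ and locally uniformly, to some $u\in\mathcal C\cap K$. Along it, (4) gives

$$J(u_n)=J(u)+\langle J'(u),u_n-u\rangle+Q(u_n-u)\ge J(u)+\alpha\|u_n-u\|_X^2+o(1),$$

where Rellich's theorem disposes of the term in $\beta$ if $X=H^1$. Since $J(u)\ge J(\overline u)$, comparison with (9) shows that $u=\overline u$ and $\|u_n-u\|_X\to0$. Hence the whole sequence converges in both senses.

Note that if $K_n\subset K$, then (H1) implies (H2). Indeed, (9) and coercivity bound $(u_n)$, and $K$ is weakly closed.

*Step 2: case (a).* Here $K_n\subset K$, so only (H1) is needed. A convex function $v\in H^1$ is subharmonic:

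$$\int_\Omega\nabla v\cdot\nabla\varphi\le0\qquad\text{for all nonnegative }\varphi\in H^1_0 .$$

The choice $v=\overline u$, $\varphi=\overline u^{+}$ gives $\overline u\le0$. The choice $v=-d$, $\varphi=\psi^2/d$, with $\psi\in C_c^\infty(\Omega)$, gives $\int\psi^2/d^2\le2\int|\psi\nabla\psi|/d$. This yields Hardy's inequality $\|\psi/d\|_{L^2}\le2\|\nabla\psi\|_{L^2}$, which extends to $H^1_0$ by Fatou's lemma. Thus $g:=|\overline u|/d$ belongs to $L^2$.

Set $\overline u=0$ on $\partial\Omega$. Then $w=\overline u$ satisfies (8): by Lemma 1 if $y\in\Omega$, and because $|y-x|\ge d(x)$ if $y\in\partial\Omega$. By Lemma 3, $I_n\overline u\to\overline u$ in $H^1$.

Finally, $I_n\overline u\in\mathcal C_n\cap K_n$. Indeed, for $k$ large, $\overline u$ agrees at the nodes of $T_n$ with $\max(\overline u,-kd)$, a function of $\mathcal C\cap H^1_0$ which is continuous on $\overline\Omega$. This completes the case treated in [4].

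*Step 3: cases (b) and (c).* Being convex on a bounded set, $\overline u$ is bounded below. The function

$$w_k(x):=\inf_{y\in\Omega}\{\overline u(y)+k|x-y|\}$$

is convex and $k$-Lipschitz, and $\inf\overline u\le w_k\le\overline u$ in $\Omega$. In particular $w_k\in\mathcal C\cap K$.

Let $x$ be a point of differentiability of $\overline u$. If $k\ge|\nabla\overline u(x)|$, then $w_k$ lies between $\overline u$ and its tangent at $x$, so it has the same value and gradient there. It follows that $|\nabla w_k|\le|\nabla\overline u|$ a.e., and that $w_k\to\overline u$ in $X$ by dominated convergence. Lemma 3, with $g=k$, gives

$$\limsup_{n\to\infty}\operatorname{dist}_X(\overline u,\mathcal C_n\cap K_n)\le\|\overline u-w_k\|_X .$$

Letting $k\to\infty$ proves (H1). This settles (b), where $K_n\subset K$.

In case (c), $(u_n)$ is bounded by (4) and (9). Moreover, $u_n$ interpolates a continuous function which is a.e. below $u_0$. So at each point $x\in\Omega$ of continuity of $u_0$, for $n$ large,

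$$u_n(x)\le\sup_{B(x,2h_n)}u_0\longrightarrow u_0(x).$$

By Lemma 2, a weak cluster point of $(u_n)$ is the pointwise limit of a subsequence. It therefore lies in $K_{u_0}$, which proves (H2). □

*Remark.* The same argument proves convergence for every $K$ such that $K_n\subset K$ and Lipschitz functions are dense in $\mathcal C\cap K$. Also, minimality is used only in (9), so $u_n$ may be any admissible function that solves (5) up to an error $o(1)$ in the value of $J$.

## 3 Convexification and general constraints

The set $K_n$ sees only nodal values, and it may lose the constraint altogether. Take $X=H^1$, $J(u)=\|u\|_{H^1}^2$ and $K=\{u:\int_\Omega u=1\}$. A bump inside one triangle changes the integral but not the interpolate, so $K_n$ contains every continuous piecewise affine function on $T_n$. Hence $u_n=0$ for all $n$, whereas $\overline u=1/|\Omega|$.

A similar failure occurs for the convex envelope, so the hypothesis on $u_0$ in (c) cannot simply be dropped.

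**Proposition 1** *For every sequence $(T_n)$ as in Sect. 1.1, there is a bounded $u_0$ such that the solutions of (5), for the data (3), do not converge to $\overline u$ in $L^2$.*

*Proof.* The nodes of all the $T_n$ form a countable set. Choose a compact set $F\subset\Omega$ of positive area which avoids them, and let $u_0=-\mathbf 1_F$. For each $n$, there is a continuous $\chi\ge0$ equal to $1$ on $F$ and to $0$ at the nodes of $T_n$. Subtracting $\chi$ shows that $K_n$ consists of all nonpositive continuous piecewise affine functions on $T_n$.

Thus $u_n$ is the projection of $u_0$ onto a cone, and $\int u_n(u_n-u_0)=0$. If $u_n\to\overline u$ in $L^2$, then, since $\overline u\le u_0\le0$,

$$0=\int_\Omega\overline u\,(\overline u-u_0)\ge\int_\Omega(\overline u-u_0)^2 .$$

This is impossible, because $u_0$ is not a.e. equal to a continuous function. □

Imposing both constraints before interpolating restores convergence for every obstacle.

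**Proposition 2** *Let $X=L^2$ and $K=K_{u_0}$, where $u_0\in L^2$ is any function with $\mathcal C\cap K\ne\emptyset$. If $u_n\in I_n(\mathcal C\cap K)$ minimizes $J$ over this set up to $o(1)$, then $u_n\to\overline u$ in $L^2$ and uniformly on compact subsets of $\Omega$.*

*Proof.* The functions $I_nw_k$ of Step 3 belong to $I_n(\mathcal C\cap K)$. Hence (9) holds, and $(u_n)$ is bounded by (4). Now $u_n=I_nv_n$ with $v_n$ convex and $v_n\le u_0$ a.e., so the limits given by Lemma 2 lie in $\mathcal C\cap K$. Step 1 then applies unchanged. □

## 4 Curved domains

Let $\Omega$ now be any bounded open convex set. Assume that the triangles of $T_n$ fill a convex polygon $D_n\subset\overline\Omega$ whose boundary nodes lie on $\partial\Omega$, and that each compact subset of $\Omega$ lies in $D_n$ for $n$ large.

No rule for extending interpolates outside $D_n$ is given in [4]. We put $I_nv(x):=I_nv(P_nx)$, where $P_n$ is the nearest point projection onto $D_n$. For functions vanishing on $\partial\Omega$, this is the usual extension by zero.

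With this convention Theorem 1 remains true. Lemma 2 and the check of (H2) in case (c) involve only compact subsets of $\Omega$, and we still have $K_n\subset K$ in cases (a) and (b).

The proof of Lemma 3 gives $\|I_nw-w\|_{H^1(D_n)}\to0$. On $\Omega\setminus D_n$, the function $I_nw$ vanishes in case (a). In cases (b) and (c), $w$ is Lipschitz and $P_n$ is $1$-Lipschitz, so $I_nw$ is bounded in $W^{1,\infty}(\Omega)$. Since the area of $\Omega\setminus D_n$ tends to $0$, we obtain $I_nw\to w$ in $H^1(\Omega)$ in all three cases. The rest of the proof is unchanged.

## References

1. N. E. Aguilera, P. Morin, On convex functions and the finite element method. SIAM J. Numer. Anal. **47**, 3139–3157 (2009)
2. G. Awanou, Uniform limit of discrete convex functions. arXiv:1904.02128 (2019)
3. G. Barbatis, S. Filippas, A. Tertikas, A unified approach to improved $L^p$ Hardy inequalities with best constants. Trans. Amer. Math. Soc. **356**, 2169–2196 (2004)
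4. G. Carlier, T. Lachand-Robert, B. Maury, A numerical approach to variational problems subject to convexity constraint. Numer. Math. **88**, 299–318 (2001)
5. P. Choné, H. V. J. Le Meur, Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. Numer. Funct. Anal. Optim. **22**, 529–547 (2001)
6. L. C. Evans, R. F. Gariepy, Measure Theory and Fine Properties of Functions. Boca Raton: CRC Press 1992
7. M. Marcus, V. J. Mizel, Y. Pinchover, On the best constant for Hardy's inequality in $\mathbb R^n$. Trans. Amer. Math. Soc. **350**, 3237–3255 (1998)
8. Q. Mérigot, É. Oudet, Handling convexity-like constraints in variational problems. SIAM J. Numer. Anal. **52**, 2466–2487 (2014)
9. U. Mosco, Convergence of convex sets and of solutions of variational inequalities. Adv. Math. **3**, 510–585 (1969)
10. J.-C. Rochet, P. Choné, Ironing, sweeping, and multidimensional screening. Econometrica **66**, 783–826 (1998)
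11. R. T. Rockafellar, Convex Analysis. Princeton: Princeton University Press 1970
12. R. T. Rockafellar, R. J-B Wets, Variational Analysis. Berlin: Springer 1998
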